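# Why Do Few Downstream Samples Fail to Boost Pretext-Based Self-Supervised Learning? A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teng, Huang and He (2022) train a data processor on downstream labels to enforce the conditional independence that benefits self-supervised learning. Their main result, in a model-free and a model-dependent form, says that the population loss can select only good processors while the training loss selects only bad ones. We give one short proof of both forms. After a rotation of the pretext label, the criteria and the losses can be read off from two explained variances, with no regression formula or trace computation. Our proof gives failure on every sample to which the original argument applies. It also dispenses with an unstated rank condition in that argument, giving failure with probability tending to one. An example shows that probability one is unattainable under the stated model-free hypotheses alone.

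## 1 INTRODUCTION

In pretext-based self-supervised learning, a representation of an input $x$ is trained to predict an artificial label $z$ and is later used to predict a downstream label $y$. Lee et al. (2021) showed that few downstream labels suffice when $x$ and $z$ are conditionally independent given $y$. Teng et al. (2022) asked whether this condition can be arranged by learning a processor $f$ from $n_0$ downstream samples and replacing $x$ with $f(x)$.

For the loss they propose, the answer is negative when $n_0$ is small compared with the output dimension of $f$ (their Theorem 2) or with a capacity of the model (their Theorem 4). Both statements include the claim that the population loss works on the same distribution (their Theorem 1). The proof of that claim uses two lemmas and a long calculation with traces and inverse covariance matrices. Each lower bound then needs another trace calculation. This suggests a question:

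*How much of this computation does the lower bound need?*

None of it is needed. In suitable coordinates, $z$ consists of a copy of $y$ and a remainder $u$. A good processor explains as much of $y$ as possible and none of $u$, which is exactly what the population loss rewards. Once the sample can be fitted without correlating with $z$, the training loss instead rewards explaining none of $y$.

Section 2 fixes the setting, and Section 3 rewrites the loss. Section 4 states one theorem from which both lower bounds follow. Section 5 shows why a probability appears in it. The supplementary material contains the proofs, which use no result of Teng et al. Our contributions are the following.

- *Simplicity:* The population claim and both lower bounds follow from three elementary properties of least squares.
- *Strength:* We need neither nonsingular feature covariances nor a ground-truth processor. We also remove the unstated rank condition, by making nonzero labels rare.
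- *Sharpness:* Under the stated model-free hypotheses alone, high probability cannot be improved to probability one.

## 2 NOTATIONS AND PROBLEM FORMULATION

**Data and Processors.** The vectors $x$, $z\in\mathbb R^{d_z}$ and $y\in\mathbb R^{d_y}$ are centered and square integrable, with joint law $\mathcal P$ and with $\mathbb E[yy^\top]$ invertible. Processors come from a class $\mathcal F$ of maps into $\mathbb R^{d_f}$ with $f(x)$ square integrable. The columns of $(X,Y)$ are $n_0$ independent samples of $(x,y)$. For a random vector $v$, put

$$R_f(v)=\min_W\mathbb E\|v-Wf(x)\|^2,\qquad \widehat R_f=\min_W\frac1{n_0}\|Y-Wf(X)\|^2 .$$

**Criteria and Losses.** Let $\mathcal B_{\mathcal P}$ be the set of $f\in\mathcal F$ that satisfy

$$\mathbb E[f(x)z^\top]-\mathbb E[f(x)y^\top]\,\mathbb E[yy^\top]^{-1}\,\mathbb E[yz^\top]=0,\tag{C1}$$

$$f\in\arg\min_{g\in\mathcal F}R_g(y).\tag{C2}$$

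Its members are called *ground truths*. For a penalty $\lambda>0$, the population loss and the training loss with unlimited pretext data are

$$\mathcal L(f)=R_f(y)-\lambda R_f(z),\qquad \widehat{\mathcal L}(f)=\widehat R_f-\lambda R_f(z).$$

Their sets of minimizers are $\mathcal A_{\mathcal P}$ and $\mathcal A'_{\mathcal P}$. Let $\mathbb S=\{\mathcal P:\mathcal A_{\mathcal P}\subset\mathcal B_{\mathcal P}\}$. We say that *training fails* on a sample if $\mathcal A'_{\mathcal P}\cap\mathcal B_{\mathcal P}=\emptyset$. The goal is a distribution in $\mathbb S$ on which training fails.

**Aligned Distributions.** Call $\mathcal P$ *aligned* if, for some matrix $B$ and some $\sigma>0$,

$$\mathbb E[zz^\top]=I,\qquad y=Bz,\qquad BB^\top=\sigma^2I,\qquad \lambda<\sigma^2 .$$

The hypotheses of Teng et al. depend on the distribution. Their proofs take these hypotheses to hold under an aligned one, and so do we.

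Some such link between $y$ and $z$ is necessary. For example, let $x$ be standard Gaussian in $\mathbb R^{d+1}$, let $y=x_1$ and $z=x_{d+1}$, and let $\mathcal F$ contain only $x\mapsto(x_1,\dots,x_d)$. The model-free hypotheses, listed in Section 4.2, all hold. Yet $\mathcal A=\mathcal A'=\mathcal F$ under every distribution, so training never fails on $\mathbb S$.

## 3 REWRITING THE LOSS

### 3.1 Explained Variance

The variance of $v$ explained by $f$ is

$$G_f(v)=\mathbb E\|v\|^2-R_f(v)=\max_W\ \mathbb E\big[\,2\langle v,Wf(x)\rangle-\|Wf(x)\|^2\,\big].$$

It has three properties.

- **(G1)** $G_f(v)\ge0$, with equality if and only if $\mathbb E[vf(x)^\top]=0$. Indeed, the concave objective vanishes at $W=0$, where its gradient is $2\,\mathbb E[vf(x)^\top]$.
- **(G2)** For a concatenation, $G_f((v,w))=G_f(v)+G_f(w)$, since the rows of $W$ are optimized separately.
- **(G3)** $G_f(\xi v)=(\mathbb E\xi)^2G_f(v)$ for a bounded scalar $\xi$ independent of $(x,v)$, in particular for a constant. To see this, replace $\xi$ by $\mathbb E\xi$ in the objective and rescale $W$ by $\mathbb E\xi$. If $\mathbb E\xi=0$, both sides vanish.

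Let $\mathcal P$ be aligned. The rows of $B/\sigma$ are orthonormal, so they extend to an orthogonal matrix $O$. Replacing $z$ by $Oz$ changes neither $R_f(z)$ nor the validity of (C1). We may therefore assume that

$$z=(y/\sigma,\;u),\qquad \mathbb E[yu^\top]=0,$$

where $u$ is empty if $d_z=d_y$. Then $\mathbb E[yy^\top]=\sigma^2I$ and $\mathbb E[yz^\top]=(\sigma I,\,0)$, so the left side of (C1) is $(0,\ \mathbb E[f(x)u^\top])$. By (G1) and the definition of $G_f$,

$$\text{(C1)}\iff G_f(u)=0,\qquad\qquad \text{(C2)}\iff f\text{ maximizes }G_f(y).\tag{1}$$

By (G2) and (G3), $G_f(z)=G_f(y)/\sigma^2+G_f(u)$. Hence, up to additive constants that do not depend on $f$,

$$\mathcal L(f)=-\Big(1-\frac{\lambda}{\sigma^2}\Big)G_f(y)+\lambda G_f(u),\tag{2}$$

$$\widehat{\mathcal L}(f)=\widehat R_f+\frac{\lambda}{\sigma^2}G_f(y)+\lambda G_f(u).\tag{3}$$

The coefficient of $G_f(y)$ is negative in (2) and positive in (3). The lower bounds come from this change of sign.

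### 3.2 Rationality of the Population Loss

Comparing (1) with (2) gives Theorem 1 of Teng et al., with equality in place of inclusion.

**Theorem 1 (Rationality).** *If $\mathcal P$ is aligned and has a ground truth, then $\mathcal A_{\mathcal P}=\mathcal B_{\mathcal P}$. In particular, $\mathcal P\in\mathbb S$.*

## 4 FAILURE WITH FEW DOWNSTREAM SAMPLES

We state a common lower bound in Section 4.1 and specialize it in Sections 4.2 and 4.3.

### 4.1 A Common Lower Bound

**Theorem 2 (Failure of Training).** *Let $\mathcal P$ be aligned. Suppose that some $f_1\in\mathcal F$ has $\operatorname{Cov}[f_1(x),y]\ne0$, and that*

$$\mathcal F_0=\{f\in\mathcal F:\operatorname{Cov}[f(x),z]=0\}$$

*is nonempty. For every $N\ge1$ there is an aligned $\mathcal P^0\in\mathbb S$, which has the same law of $x$ and satisfies the same two hypotheses, such that for every $n_0\ge1$:*

*(a) training under $\mathcal P^0$ fails on every sample with $\inf_{f\in\mathcal F_0}\widehat R_f=0$;*

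*(b) training under $\mathcal P^0$ fails with probability at least $1-n_0/N$.*

*If $\mathcal P$ has a ground truth, then $\mathcal B_{\mathcal P^0}=\mathcal B_{\mathcal P}$, and $N=1$ gives $\mathcal P^0=\mathcal P$.*

The distribution $\mathcal P^0$ keeps a rescaled label with probability $1/N$ and sets it to zero otherwise. This divides every $G_f(y)$ by $N$, so (C2) selects the same processors as before. A small sample, however, is likely to contain only zero labels, which every processor fits.

**Remark 1.** On the samples in (a), every trained processor is uncorrelated with the downstream label. Its excess risk is therefore $\sup_fG_f(y)/N$, with $G_f$ computed under $\mathcal P$. At $N=1$ this is the constant error noted by Teng et al. A larger $N$ trades the size of the error for the guarantee in (b).

### 4.2 Model-Free Results

Theorem 2 of Teng et al. assumes a ground truth, a processor $f_1$ with $\operatorname{Cov}[f_1(x),y]\neq0$, a processor $f_2$ with $\operatorname{Cov}[f_2(x),z]=0$, and nonsingularity of $\mathbb E[f(x)f(x)^\top]$ for all $f\in\mathcal F$. We call these the *model-free hypotheses*. It asserts failure on some $\mathcal P^0\in\mathbb S$ when $n_0=o(d_f)$.

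**Corollary 1 (Model-Free Lower Bound).** *Let an aligned $\mathcal P$ satisfy the model-free hypotheses. Then $\mathcal P\in\mathbb S$, and there is an aligned $\mathcal P^0\in\mathbb S$ satisfying the same hypotheses such that:*

*(i) Under $\mathcal P^0$, training fails with probability at least $1-n_0/d_f$, which tends to one when $n_0=o(d_f)$.*

*(ii) Under both $\mathcal P^0$ and $\mathcal P$, training fails on every sample with $\operatorname{rank}f_2(X)=n_0$. This rank condition holds almost surely if $n_0\le d_f$ and $f_2(x)$ gives probability zero to every proper linear subspace.*

**Remark 2.** The original statement does not specify a probability over the sample. Its proof interpolates the labels by inverting a Gram matrix, which tacitly requires $\operatorname{rank}f(X)=n_0$ for every $f$. Nonsingularity of $\mathbb E[f(x)f(x)^\top]$ does not imply this. Part (ii) gives the original conclusion on the original distribution and asks for full rank of $f_2(X)$ only. Part (i) needs no rank condition.

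### 4.3 Model-Dependent Results

Now let $\mathcal F=\{q\circ h:q\in\mathcal F_1,\ h\in\mathcal F_2\}$. The *capacity* of $\mathcal F_1$, as defined by Teng et al., is

$$\mathcal M=\sup\Big\{n:\ \forall\mathcal D,\ \inf_{q\in\mathcal F_1}\ \sup_{(X',Y')\in\mathcal D^n}\ell(q(X'),Y')=0\Big\},$$

where $\mathcal D$ ranges over data distributions and $\ell$ is the least-squares fitting error. Their Theorem 4 is the case $n_0=o(\mathcal M)$ of the next statement.

**Corollary 2 (Model-Dependent Lower Bound).** *Let $\mathcal P$ be aligned. Suppose that some $f_1\in\mathcal F$ has $\operatorname{Cov}[f_1(x),y]\ne0$, and that $h(x)$ is independent of $z$ for some $h\in\mathcal F_2$. Then there is an aligned $\mathcal P^0\in\mathbb S$ under which training fails on every sample of size $n_0<\mathcal M$. If $\mathcal P$ has a ground truth, one can take $\mathcal P^0=\mathcal P$.*

**Remark 3.** This definition of capacity is very demanding. One may prefer to let $q$ depend on the sample and to require fitting only at distinct inputs. The same proof then covers every sample on which the $h(x_i)$ are distinct. Moreover, for any definition with $1\le\mathcal M<\infty$, Theorem 2(b) with $N=\mathcal M$ gives failure with probability at least $1-n_0/\mathcal M$. If $\mathcal M=\infty$, one can take $N$ arbitrarily large.

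## 5 AN EXAMPLE

Corollary 1(i) changes the distribution and allows a small probability of success. Under the model-free hypotheses alone, neither can be avoided.

**Setup.** Let the input space be $\{\pm e_1,\dots,\pm e_{2d}\}\subset\mathbb R^{2d}$. Let $\mathcal F=\{f_1,f_2\}$, where $f_1$ and $f_2$ return the first and the last $d$ coordinates. Fix $\delta\in(0,1)$. Under $\mathcal P$, spread mass $1-\delta$ uniformly over $\pm e_1,\dots,\pm e_d$ and mass $\delta$ uniformly over the other inputs, and set

$$y=z=(x_1+\dots+x_d)/\sqrt{1-\delta}.$$

**Proposition 1 (Sharpness).** *For all $d\ge1$ and $n_0\ge1$:*

*(a) If $0<\lambda<1$, then $\mathcal P$ is aligned and satisfies the model-free hypotheses, but training under $\mathcal P$ fails with probability at most $n_0\delta$.*

*(b) Let $\lambda>0$, and let $\mathcal Q\in\mathbb S$ be any distribution with this input space and scalar labels under which both matrices $\mathbb E[f_i(x)f_i(x)^\top]$ are nonsingular. Then training under $\mathcal Q$ fails with probability less than one.*

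## 6 RELATED WORKS

**Theory of Pretext Tasks.** The conditional independence framework is due to Lee et al. (2021). The closest work is Teng et al. (2022), and we know of no other proof of their theorems. The criteria, the losses and the aligned distributions are theirs. We also keep two of their ideas: the population loss splits into two terms that a ground truth optimizes together, and interpolation leaves only the penalty. We identify the second of those terms as the explained variance of a block of coordinates, which makes their matrix calculations unnecessary.

**Invariant Representations.** Explained variance is a standard tool for objectives of this kind. Sadeghi et al. (2019) express a difference of two least-squares risks through orthogonal projections. Zhao et al. (2022) describe a representation by the variances it explains of a target and of a protected attribute. Property (G1) is the least-squares form of the zero-covariance criterion in linear concept erasure (Belrose et al., 2023).

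**Sample Lower Bounds.** Placing the informative examples on a rare event is a classical device in PAC learning; see Ehrenfeucht et al. (1989). We apply it to the labels, so that the law of $x$ is preserved, as are the ground truths when they exist.

## 7 FUTURE WORK

We derived the model-free and model-dependent lower bounds, including their population claim, from identities (1)–(3). These identities are specific to the squared loss, and we have not treated the auxiliary extension to other losses in Theorem 3 of Teng et al. It would be useful to find an analogue of (G2) there. Theorem 2(b) also shows that a hard distribution exists at every sample size. Any positive result for this training rule must therefore restrict the distribution, for example by bounding $\sup_fG_f(y)/\mathbb E\|y\|^2$ from below.

---

# Supplementary Material

Sections A–C prove the lower bounds. Section D concerns only the example.

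## A Proof of Theorem 1

By (1), $f\in\mathcal B_{\mathcal P}$ exactly when $f$ minimizes the first term of (2) and makes the second, nonnegative term zero. A ground truth does both. Hence $f$ minimizes the sum if and only if it also does both. ∎

## B Proof of Theorem 2

**The distribution.** Let $\xi=\sqrt N$ with probability $1/N$, and $\xi=0$ otherwise. Let $s=1$ if $\mathcal P$ has a ground truth, and let $s$ be a uniform random sign otherwise. Take $\xi$, $s$ and $(x,y,u)$ independent. Let $\mathcal P^0$ be the law of $x$ together with the labels

$$y^0=\xi y,\qquad z^0=(y^0/\sigma,\;u^0),\qquad\text{where }u^0=su .$$

The new labels are centered. Since $\mathbb E\xi^2=\mathbb Es^2=1$ and $\mathbb E[yu^\top]=0$, the covariance of $z^0$ is $I$. Thus $\mathcal P^0$ is aligned, and (1)–(3) apply to it. By (G3),

$$G_f(y^0)=G_f(y)/N,\qquad G_f(u^0)=(\mathbb Es)^2\,G_f(u).\tag{4}$$

By (G1), it follows that $G_{f_1}(y^0)>0$, and that $G_f(y^0)=G_f(u^0)=0$ for all $f\in\mathcal F_0$. So both hypotheses persist.

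**Membership in $\mathbb S$.** If $\mathcal P$ has a ground truth, then (1) and (4) give $\mathcal B_{\mathcal P^0}=\mathcal B_{\mathcal P}\ne\emptyset$, and Theorem 1 applies. In this case $N=1$ gives $\xi=s=1$, so $\mathcal P^0=\mathcal P$. Otherwise $G_f(u^0)=0$ for every $f$. Then (1) and (2) show that $\mathcal A_{\mathcal P^0}$ and $\mathcal B_{\mathcal P^0}$ are both the set of maximizers of $G_f(y^0)$.

**Part (a).** Under $\mathcal P^0$, the right side of (3) is a sum of three nonnegative terms, and it equals $\widehat R_f$ on $\mathcal F_0$. Its infimum is therefore zero. Any minimizer $f$ has $G_f(y^0)=0<G_{f_1}(y^0)$, so it violates (C2).

**Part (b).** By the union bound, all $n_0$ labels are zero with probability at least $1-n_0/N$. In that event $W=0$ gives $\widehat R_f=0$ for every $f$, and (a) applies. ∎

## C Proof of Corollaries 1 and 2

**Corollary 1.** Apply Theorem 2 with $N=d_f$ to obtain $\mathcal P^0$, and with $N=1$ to cover $\mathcal P$. The ground truths are unchanged. Nonsingularity also persists, because it depends only on the law of $x$. Part (i) is Theorem 2(b).

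If $f_2(X)$ has rank $n_0$, it has a left inverse $K$. Then $W=YK$ gives $\widehat R_{f_2}=0$, and Theorem 2(a) applies. Under the last condition in (ii), each column of $f_2(X)$ almost surely avoids the span of the earlier columns, which is a proper subspace. So the rank is almost surely $n_0$. ∎

**Corollary 2.** Each $q(h(x))$ with $q\in\mathcal F_1$ is independent of $z$, so $q\circ h\in\mathcal F_0$. Take $\mathcal P^0$ from Theorem 2 with $N=1$. If $n_0<\mathcal M$, the condition defining $\mathcal M$ holds for some $n\ge n_0$. Apply it to the empirical distribution of the pairs $(h(x_i),y_i)$, repeating a pair to reach size $n$. This gives $\inf_q\widehat R_{q\circ h}=0$, and Theorem 2(a) applies. ∎

## D Proof of Proposition 1

**Part (a).** All variables are centered, $\mathbb Ez^2=1$ and $y=z$. So $\mathcal P$ is aligned with $\sigma=1$, and (C1) holds for every processor. Since $R_{f_1}(y)=0$, the processor $f_1$ is a ground truth and is correlated with $y$. Also $f_2(x)z=0$, and the two feature covariances are $(1-\delta)I/d$ and $\delta I/d$. The model-free hypotheses therefore hold.

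With probability at least $1-n_0\delta$, all inputs lie among $\pm e_1,\dots,\pm e_d$. In that event

$$\widehat{\mathcal L}(f_1)=0<\frac1{1-\delta}-\lambda=\widehat{\mathcal L}(f_2),$$

so training selects $f_1$.

**Part (b).** Let $f$ minimize $\mathcal L$ under $\mathcal Q$, and let $g$ be the other processor. Since $\mathcal Q\in\mathbb S$, we have $f\in\mathcal B_{\mathcal Q}$. If also $g\in\mathcal B_{\mathcal Q}$, training never fails. Otherwise $g\notin\mathcal A_{\mathcal Q}$, so $\mathcal L(g)>\mathcal L(f)$.

By nonsingularity, the event $E=\{f(x)\ne0\}$ has positive probability. Every linear prediction from $f$ vanishes outside $E$, so

$$R_g(y)-R_f(y)\le\mathbb Ey^2-\mathbb E[y^2\mathbf 1_{E^c}]\le\mathbb E[y^2\mid E].$$

Choose $(a,b)$ in the support of $(x,y)$ with $f(a)\ne0$ and $b^2\ge\mathbb E[y^2\mid E]$. Then $g(a)=0$. On the sample consisting of $n_0$ copies of $(a,b)$, we have $\widehat R_f=0$ and $\widehat R_g=b^2$. Hence

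$$\widehat{\mathcal L}(g)-\widehat{\mathcal L}(f)\ge\mathcal L(g)-\mathcal L(f)>0 .$$

With the inputs fixed, both training losses are continuous in the labels. So training still selects $f$ whenever all inputs equal $a$ and all labels are close enough to $b$. This event has positive probability, because the input space is finite and $(a,b)$ lies in the support. ∎
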